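\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}

\title{Uncertainty quantification for trained LISTA\\ without sparsity or sample splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unrolled networks such as LISTA are trained on the same measurement matrix that later produces the data. We show that, because of this dependence, the remainder bound stated for the debiased LISTA by Hoppe et al.\ (2023) fails for general weights. We then prove that thorough training removes the obstacle. Once additional layers no longer lower the ordinary training loss, the remainder is essentially as small as that of any estimator of a given complexity. For bounded orthonormal systems this yields a bound for arbitrary signal distributions, with no support condition. For $s$-sparse signals in $\R^N$ at bounded signal-to-noise ratio, the confidence intervals are valid at every coordinate with $m\gg s\log(eN/s)$ measurements. For Hadamard measurements, no estimator has a vanishing remainder under a weaker condition. The depth and the number of training samples are polynomial.
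\end{abstract}

\section{Introduction}

Learned reconstruction methods are now standard in inverse problems. Algorithm unrolling is among the most transparent of them: it turns the steps of an iterative solver into layers and fits their parameters to examples. Its prototype is the learned iterative shrinkage thresholding algorithm (LISTA) \cite{GL}.

In applications such as medical imaging, a reconstruction should come with error bars. For the LASSO these are obtained by debiasing \cite{ZZ,vdG,JM14}, which splits the error into a Gaussian term and a small remainder. Hoppe, Verdun, Laus, Krahmer and Rauhut \cite{source} carried this construction over to LISTA. Their main theorem bounds the remainder by a multiple of $\sqrt{\log N}$ times the reconstruction error, provided that this error is sparse.

Such a bound is natural when the error is independent of the measurement matrix. A network, however, is fitted to that matrix, and we show that the bound can then fail. The estimate that holds for all weights needs a number of measurements quadratic in the sparsity. We know of no earlier guarantee beyond this range for a network whose weight matrices are trained on the measurement matrix.

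\textbf{Our contribution:}
We keep the architecture, the loss, the debiasing step and the matrices of \cite{source}, and derive a remainder bound from the training itself. Section~\ref{sec:back} gives the background. Section~\ref{sec:main} contains the counterexample and the main result, Theorem~\ref{thm:main}. It needs no sparsity, and for a single coordinate it has no logarithmic factor. Section~\ref{sec:ci} deduces the coverage of the confidence intervals. Section~\ref{sec:sparse} determines the optimal order of the remainder for sparse signals and shows that the trained LISTA attains it. The proofs are in Section~\ref{sec:proofs}.

\section{Background and related work}\label{sec:back}

Throughout, $4\le m\le N$, and $C,c>0$ denote absolute constants. We write $\St_\lambda(u)=\sgn(u)(|u|-\lambda)_+$ for soft thresholding and $\psi_\lambda(u)=u-\St_\lambda(u)$ for clipping to $[-\lambda,\lambda]$. Both act entrywise.

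\subsection{Sparse recovery}

We observe
\begin{equation}\label{eq:model}
b=Ax^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_m),\quad \sigma>0,
\end{equation}
where $A\in\R^{m\times N}$ has rows $a_i^T$, columns $A_j$ and entries $a_{ij}$. We call $A$ a \emph{BOS matrix} (for bounded orthonormal system) if its rows are i.i.d., $\E a_1a_1^T=I_N$ and $|a_{ij}|\le K$, where $K\geq1$. Randomly sampled rows of a Hadamard matrix are an example with $K=1$. A sparse $x^*$ can be estimated from such data by the LASSO; see \cite{FR}.

\subsection{Learned ISTA}

A LISTA network of depth $k$ computes $x^k\in\R^N$ from $x^0=0$ through the layers
\begin{equation}\label{eq:lista}
x^{l+1}=\St_{\lambda^l}\big(W_2^lx^l+W_1^lb\big),
\end{equation}
with free matrices $W_1^l,W_2^l$ and scalars $\lambda^l\ge0$. A layer can be the identity, so the networks of depth $k$ include the shallower ones.

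The training signals $x_{(1)},\dots,x_{(n)}$ are i.i.d.\ from a distribution $\pi$ with finite second moment, independently of $A$. They are measured as in \eqref{eq:model}, with the same $A$ and independent noise. The training loss is
\[
\mathcal L=\frac1n\sum_{i=1}^n\|x^k(b_{(i)})-x_{(i)}\|_2^2 .
\]
As in the experiments of \cite{source}, the signal $x^*$ is a further independent draw from $\pi$.

\subsection{Debiased estimators}

Put $\hat\Sigma=A^TA/m$ and $Z=A^T\varepsilon/\sqrt m$, so that $Z\mid A\sim\mathcal N(0,\sigma^2\hat\Sigma)$. Let $v_j^T$ be the rows of $V=\sqrt m(I_N-\hat\Sigma)$. The \emph{remainder} $R^y$ of an estimator $y$ is defined by $\sqrt m(y-x^*)=Z+R^y$. Equivalently,
\begin{equation}\label{eq:F}
R^y_j=F_j(b)-v_j^Tx^*,\qquad F_j(b)=\sqrt m\,y_j-A_j^Tb/\sqrt m .
\end{equation}
The debiased LISTA of \cite{source} and its remainder are
\[
x^k_u=x^k+\frac1mA^T(b-Ax^k),\qquad R=V(x^k-x^*).
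\]
For BOS matrices, \cite[Theorem~1]{source} states that if $|\supp(x^k-x^*)|\le s$, then
\begin{equation}\label{eq:claim}
\Prob\big(\|R\|_\infty\ge4K\sqrt{\log N}\,\|x^k-x^*\|_2\big)\le2N\exp\Big(-\frac{2\log N}{1+\frac23\sqrt{s\log N/m}}\Big).
\end{equation}
H\"older's inequality gives a bound that is larger by a factor of order $\sqrt s$. At the usual error level $\sigma\sqrt{s\log N/m}$, that bound vanishes only if $m\gg s^2\log^2N$.

More is known for estimators that are not learned. For Gaussian matrices, the debiased LASSO works if $m\gg s\log^2N$ \cite{JM18}, and with a degrees-of-freedom adjustment if $m\gg s\log(eN/s)$ \cite{BZ}. For BOS matrices, \cite{fourier} reaches $m\gtrsim\max\{s\log^2s\log N,\,s\log^2N\}$ by an argument based on sample splitting. The papers \cite{BT,HX} debias iterative algorithms with prescribed update maps, for Gaussian matrices or matrices with independent entries.

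For general learners, the dependence on the data is usually handled by cross-fitting \cite{DML} or by assuming stability \cite{CSA}. For trained networks, \cite{calib} estimates the remainder from extra data and widens the intervals accordingly, without showing that the remainder is small.

\section{Debiased LISTA after training}\label{sec:main}

We first show that some hypothesis on the weights is needed.

\begin{proposition}\label{prop:counter}
Let $A$ be a BOS matrix with entries $\pm1$, and let $S\subset\{2,\dots,N\}$ have size $s$. Let $x^*$ be standard Gaussian on $S$ and zero elsewhere. For every $\gamma>0$ there is a one-layer network, with weights determined by $A$ and output supported in $S$, whose mean squared error exceeds that of the best estimator by $\gamma$ and which satisfies
\[
\Prob(|R_1|\le t)\le\frac8s+\frac{2t}{\sqrt{s\gamma}}\qquad\text{for all }t>0.
\]
If $\log N\ll s\ll m/\log N$ and $\gamma=\sigma^2s/m$, then the left side of \eqref{eq:claim} tends to $1$ and the right side tends to $0$.
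\end{proposition}

If in addition $s\gg\sqrt m$, then $|R_1|/\sigma\to\infty$ in probability, although the reconstruction error has the optimal order.

Call a network \emph{$(L,\gamma)$-saturated} if appending at most $L$ layers of the form \eqref{eq:lista} cannot lower its training loss by more than $\gamma$. Our only assumption on the training procedure is the following.
\begin{itemize}
\item[(T)] With probability at least $1-\delta$, the trained network has depth at most $k$ and is $(L,\gamma)$-saturated.
\end{itemize}
We write $x^k$ for its output and set
\[
\eta=\delta+CkN^2/\sqrt n .
\]
Proposition~\ref{prop:train} below shows that loss minimization gives (T).

We compare the network with estimators of bounded complexity. A \emph{circuit of size $G\geq1$} has gates $\beta_t=\sgn\phi_t$, $t\le G$, where $\phi_t$ is linear in $b,\beta_1,\dots,\beta_{t-1}$. Its outputs are linear in $b$ and the gates. The coefficients may depend on $A$, but not on the training data. These are threshold circuits without constant terms, so they are odd functions of $b$, as is LISTA.

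Fix $1\le\mu<m$ and put $q=\lceil m/\mu\rceil$. A \emph{benchmark} is a circuit $g$ that estimates $x^*$ from only $m-\mu$ rows of $A$ and the corresponding entries of $b$. It appears only in the analysis and is never run.

\begin{theorem}\label{thm:main}
Let $A$ be a BOS matrix, let $\pi$ be arbitrary, and let $g$ be a benchmark of size $G$. Assume \textup{(T)} with $L\ge C(qG+N^2)^2$. Then the remainder in $\sqrt m(x_u^k-x^*)=Z+R$ satisfies the following.
\begin{enumerate}
\item[(a)] If $\E\|g-x^*\|_2^2\le\rho^2$, then for every $j\in[N]$ and $t>0$,
\[
\Prob(|R_j|>t)\le\frac{K^2(q\rho^2+N\gamma)}{t^2}+\eta .
\]
\item[(b)] If $\E(\|g-x^*\|_2-\rho)_+^2\le\rho^2N^{-3}$ and $\rho\ge4\sigma\log N/\sqrt\mu$, then
\[
\Prob\big(\|R\|_\infty>60K\sqrt{q\log N}\,\rho\big)\le\frac4N+\frac{N^2\gamma}{\rho^2}+\eta .
\]
\end{enumerate}
\end{theorem}

With $q=2$, part (b) has the form of \eqref{eq:claim}. The error attainable from half of the measurements takes the place of $\|x^k-x^*\|_2$, and the support condition is gone. Proposition~\ref{prop:counter} with $s=N-1$ shows that an excess $\gamma$ in the expected loss can indeed produce a remainder of order $\sqrt{N\gamma}$, as in part (a).

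Theorem~\ref{thm:main} follows from an oracle inequality that holds for every matrix.

\begin{theorem}\label{thm:oracle}
Let $A$ be any random or deterministic matrix, and let $y$ be an estimator computed by a circuit of size $G$. Assume \textup{(T)} with $L\ge CG^2$. Then for all $\mathcal J\subset[N]$, $\tau\ge0$ and $t>0$,
\[
\Prob\Big(\max_{j\in\mathcal J}|R_j|>2\tau+t\Big)\le\frac1{t^2}\sum_{j\in\mathcal J}\Big(\E\big(|R^y_j|-\tau\big)_+^2+\gamma\,\E\|v_j\|_2^2\Big)+\eta .
\]
\end{theorem}

Thus the plain debiased LISTA inherits the remainder bounds of every debiasing scheme that such a circuit can compute, although the loss does not involve the remainder. The reason is that a better scheme would reveal how to lower the loss.

This way of exploiting optimality comes from the literature on multicalibration \cite{HKRR}. The closest result is that of B{\l}asiok et al.\ \cite{BGHKN}, who show that loss minimization yields multicalibration for all but a few network sizes. The next proposition uses their counting argument.

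\begin{proposition}\label{prop:train}
Let $k_0=L\,\E\|x^*\|_2^2/(\gamma\delta)$, and fix $n$.
\begin{enumerate}
\item[(a)] Starting from $x^0=0$, append blocks of at most $L$ layers, each lowering $\mathcal L$ by more than $\gamma$, until no such block exists. Then \textup{(T)} holds for every $k\ge k_0$.
\item[(b)] For all but at most $2k_0$ depths $k$, \textup{(T)} holds for every procedure that minimizes $\mathcal L$ over the networks of depth $k$ up to an error $\gamma/2$.
\end{enumerate}
\end{proposition}

\section{Uncertainty quantification: coverage of the intervals}\label{sec:ci}

For $\alpha\in(0,1)$, the interval $J_j(\alpha)$ of \cite{source} has center $(x_u^k)_j$ and radius $\sigma(\hat\Sigma_{jj}/m)^{1/2}\Phi^{-1}(1-\alpha/2)$. Let $p_j$ be the probability that it contains $x_j^*$, taken over the noise alone, with $A$, $x^*$ and the network held fixed.

\begin{corollary}\label{cor:ci}
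In the setting of Theorem~\ref{thm:main}(a), for every $j\in[N]$,
\[
\E\,|p_j-(1-\alpha)|\le C\Big(\frac{K^2(q\rho^2+N\gamma)}{\sigma^2}\Big)^{1/3}+\frac{4K^2}m+\eta .
\]
\end{corollary}

Inference therefore needs hardly more measurements than estimation. Let $K$ be fixed, and suppose that some circuit attains $\rho=o(\sigma)$ from $m_0\to\infty$ measurements. Take $\mu=\lceil m_0\rho/\sigma\rceil$ and $m=m_0+\mu$, so that $q\rho^2=o(\sigma^2)$. If $N\gamma=o(\sigma^2)$ and $\eta\to0$, the intervals are then asymptotically exact with $m=(1+o(1))m_0$.

\section{$\ell_2$-consistency and the optimal number of measurements}\label{sec:sparse}

To apply Theorem~\ref{thm:main} we need an $\ell_2$-consistent benchmark. For $B\ge2$ and $s\in[N]$, we construct one for the class
\[
\mathcal X(B,s)=\Big\{x\in\R^N:\ \|x\|_2\le B\sigma,\ \ \sum_{j=1}^N\min\{mx_j^2/\sigma^2,1\}\le s\Big\}.
\]
It contains all $s$-sparse vectors of norm at most $B\sigma$, as well as compressible vectors with full support.

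\begin{theorem}\label{thm:upper}
Let $A$ be a BOS matrix and let $\pi$ be supported in $\mathcal X(B,s)$. Assume \textup{(T)} with $L\ge CN^5$ and $\gamma\le\sigma^2N^{-4}$.
\begin{enumerate}
\item[(a)] For all $j\in[N]$ and $t>0$,
\[
\Prob(|R_j|>t)\le\frac{CK^4B^2\sigma^2}{t^2}\cdot\frac{s\log(eN/s)}m+\eta .
\]
\item[(b)] If $B\le N$, $s\ge\log N$ and $m\ge CK^2s\log N\log B$, then \textup{(a)} also holds with $\log N$ in place of $B^2\log(eN/s)$, and
\[
\Prob\big(\|R\|_\infty>CK^2\sigma\sqrt{s/m}\,\log N\big)\le\frac5N+\eta .
\]
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:train}, one can have $\eta\le1/N$ with $k$ and $n$ polynomial in $N$ and $B$. For fixed $K$ and $B$, the intervals are then asymptotically exact at every coordinate as soon as
\begin{equation}\label{eq:threshold}
m\gg s\log(eN/s).
\end{equation}
This is the condition that \cite{BZ} obtained for the LASSO with Gaussian matrices. At bounded signal-to-noise ratio it is weaker than the condition of \cite{fourier} for the LASSO with BOS matrices. The rate in (a) is optimal among all estimators, whatever their complexity.

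\begin{theorem}\label{thm:lower}
Let $A$ be a BOS matrix with entries $\pm1$, let $\log N\le s\le N$, and put
\[
r_*=\sigma\min\big\{1,\sqrt{s\log(2N/s)/m}\big\}.
\]
There is a distribution $\pi$ on the $s$-sparse vectors of norm at most $\sigma$ such that every estimator $y$, trained or not, satisfies
\[
\Prob(|R^y_j|\le t)\le C\big(t/r_*+1/\sqrt s\big)\qquad\text{for all }j\in[N],\ t>0.
\]
\end{theorem}

For Hadamard measurements, fixed $B$ and $s\ge\log N$, condition \eqref{eq:threshold} is therefore necessary and sufficient for the remainder at a coordinate to vanish under all distributions on $\mathcal X(B,s)$.

\section{Proofs}\label{sec:proofs}

\subsection{The counterexample}

We begin with a fact that is used twice. If $A$ has entries $\pm1$ and $j,l,l'$ are distinct, then the signs $a_{ij}a_{il}$ and $a_{ij}a_{il'}$ are centered and uncorrelated, hence independent. Consequently, the entries
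\begin{equation}\label{eq:pair}
v_{jl}=-\frac1{\sqrt m}\sum_{i=1}^ma_{ij}a_{il},\qquad l\ne j,
\end{equation}
are pairwise independent, with $\E v_{jl}^2=1$ and $\E v_{jl}^4\le3$.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Condition on $A$. The best estimator is $\bar x=\E[x^*\mid A,b]$. It is linear in $b$ and supported in $S$, and $\bar x-x^*$ is Gaussian and independent of $b$. Let $w$ be the restriction of $v_1$ to $S$, and let $\zeta=b_1/\sqrt{\sigma^2+s}$, which is standard normal. Define
\[
x^1=\bar x+\sqrt\gamma\,\zeta\,w/\|w\|_2,
\]
using any unit vector supported in $S$ if $w=0$. This is one layer with $\lambda^0=0$, and its excess mean squared error is $\gamma$. The variable $R_1=v_1^T(\bar x-x^*)+\sqrt\gamma\,\zeta\|w\|_2$ is Gaussian with variance at least $\gamma\|w\|_2^2$. By \eqref{eq:pair} and Chebyshev's inequality, $\Prob(\|w\|_2^2<s/2)\le8/s$. This proves the first claim.

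By the matrix Chernoff bound \cite{Tropp}, $A_S^TA_S\succeq(m/2)I$ with probability at least $1-se^{-m/(8s)}\to1$. On this event,
\[
\E[\|x^1-x^*\|_2^2\mid A]\le\sigma^2\operatorname{tr}(A_S^TA_S)^{-1}+\gamma\le3\gamma .
\]
Hence $\sqrt{\log N}\|x^1-x^*\|_2=o_{\Prob}(\sqrt{s\gamma})$, and the left side of \eqref{eq:claim} tends to $1$. The right side is $N^{-1+o(1)}$.
\end{proof}

Since the failure probability is an average over $x^*$, the bound \eqref{eq:claim} also fails for some fixed signal.

\subsection{The oracle inequality}

The state of the network is fully occupied by the current estimate. The next lemma shows that further layers can still evaluate a circuit and use the result. Its proof combines the stacks of Siegelmann and Sontag \cite{SS}, Bennett's reversal of a computation \cite{Bennett}, and the idea of computing in a full memory \cite{catalytic}.

\begin{lemma}\label{lem:layers}
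Let $F$ be a scalar circuit of size $G$, let $v\in\R^N\setminus\{0\}$ and $\tau\ge0$. Let $\Pi(x,b)$ be the orthogonal projection of $x$ onto $\{z:|v^Tz-F(b)|\le\tau\}$. On any finite set of pairs $(x,b)$ with $b_1\ne0$, the map $\Pi$ is a limit of blocks of at most $CG^2$ layers of the form \eqref{eq:lista}.
\end{lemma}

\begin{proof}
Say that an update of $x$ has \emph{cost} $d$ if, on the finite set of its inputs, it is a limit of blocks of $d$ layers. Blocks are continuous, so costs add under composition. The following operations have bounded cost.
\begin{enumerate}
\item[(i)] $x\leftarrow W_2x+W_1b$. Take the threshold $0$.
\item[(ii)] $x_l\leftarrow\St_\lambda(x_l)$ for a single $l$. This is the limit of $D^{-1}\St_\lambda(Dx)$, where $D$ is diagonal, $D_{ll}=1$, and the other diagonal entries tend to infinity.
\item[(iii)] $x_l\leftarrow x_l+\kappa\sgn\phi$, where $\phi$ is linear in $b$ and the other entries of $x$ and does not vanish on the inputs. This equals $\St_{|\kappa|}(x_l+M\phi)-M\phi$ if $|M|$ is large and $M\kappa\le0$.
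\end{enumerate}
We claim that $x_1\leftarrow x_1+F(b)$ has cost $O(G^2)$. Replace each gate $\sgn\phi_t$ by the average of the two gates $\sgn(\phi_t\pm\kappa b_1)$, with $\kappa>0$ small. On the finite set this leaves $F$ unchanged, and now no gate has argument zero.

Suppose first that $x_2=x_3=x_4=0$. Store the gates $\beta_1,\dots,\beta_t$ computed so far as the stack $x_2=\sum_{i\le t}4^{i-t}\beta_i$, whose sign is $\beta_t$. The two updates
\[
x_3\leftarrow x_3/4+\sgn x_2,\qquad x_2\leftarrow4(x_2-\sgn x_3)
\]
move the top of this stack to a second stack $x_3$. Move all gates across and back, reading each one by (iii) while it is on top. In this way any linear form in $b,\beta_1,\dots,\beta_t$ can be added to $x_1$ or $x_4$ at cost $O(t+1)$.

To evaluate the next gate, add $\phi_{t+1}$ to $x_4$, set $x_2\leftarrow x_2/4+\sgn x_4$, and subtract $\phi_{t+1}$ from $x_4$. After the last gate, add $F(b)$ to $x_1$. Then undo the gate evaluations, operation by operation, in reverse order. This restores $x_2=x_3=x_4=0$, and the total cost is $O(G^2)$.

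This program takes signs only of nonzero numbers. Once these signs are fixed, each operation is affine in $x$, and the linear parts multiply to the identity. Hence the program also adds $F(b)$ to $x_1$ and restores $x_2,x_3,x_4$ whenever their initial values are small enough. For general inputs, divide these three entries by a large number beforehand and multiply them by it afterwards. This proves the claim.

Next let $\beta=\pm\sgn b_1$. For large $M$, the update
\[
x_1\leftarrow\St_M\big(x_1-(M+\tau)\beta\big)+\tau\beta
\]
gives $\min\{x_1,\tau\}$ if $\beta=1$ and $\max\{x_1,-\tau\}$ if $\beta=-1$. Applying it with both choices of $\beta$ gives $x_1\leftarrow\psi_\tau(x_1)$ at bounded cost.

Finally, rescale $v,F,\tau$ so that $\|v\|_2=1$, and apply an orthogonal map that takes $v$ to the first unit vector. Subtract $F(b)$ from $x_1$, clip, add $F(b)$, and undo the orthogonal map. The result is $\Pi(x,b)$.
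\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $r,e\in\R$, and let $r'$ be the point of $[e-\tau,e+\tau]$ nearest to $r$. We claim that
\begin{equation}\label{eq:scalar}
(|r|-2\tau)_+^2\le(|e|-\tau)_+^2+r^2-r'^2 .
\end{equation}
The function $H(u)=u^2-(|u|-2\tau)_+^2$ is nonnegative and nondecreasing in $|u|$, and \eqref{eq:scalar} says that $H(r)\ge r'^2-(|e|-\tau)_+^2$. If $|r'|\le|r|$, this follows from $H(r)\ge H(r')$ and $|r'|\le|e|+\tau$. If $|r'|>|r|$, then $r'$ is the point of the interval nearest to $0$. So $|r'|=(|e|-\tau)_+$, and the claim follows from $H(r)\ge0$.

Suppose that the event in (T) occurs, and write $\hat\E$ for the average over the training set. Fix $j$ with $v_j\ne0$. The function $F_j$ in \eqref{eq:F} is a circuit of size $G$, and almost surely $b_1\neq0$ for all training samples. Apply Lemma~\ref{lem:layers} with $v=v_j$ and $F=F_j$ to the outputs of the network on the training set. By saturation, the projection lowers the training loss by at most $\gamma$.

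On each sample, the projection moves the output along $v_j$ and replaces $R_j$ by the nearest point $R_j'$ of $[R^y_j-\tau,R^y_j+\tau]$. The squared error therefore drops by $(R_j^2-R_j'^2)/\|v_j\|_2^2$. With \eqref{eq:scalar} we obtain
\[
\hat\E(|R_j|-2\tau)_+^2\le\hat\E(|R^y_j|-\tau)_+^2+\gamma\|v_j\|_2^2 .
\]
This also holds if $v_j=0$, since then $R_j=0$. By Markov's inequality, the fraction of training samples with $\max_{j\in\mathcal J}|R_j|>2\tau+t$ is at most
\begin{equation}\label{eq:fraction}
\frac1{t^2}\sum_{j\in\mathcal J}\Big(\hat\E(|R^y_j|-\tau)_+^2+\gamma\|v_j\|_2^2\Big).
\end{equation}
Since $y$ does not depend on the training data, the expectation of \eqref{eq:fraction} is the first term in the theorem.

To pass to the test sample we use two standard facts. First, consider a class of sets with $P$ real parameters in which membership is decided by at most $D$ arithmetic operations and comparisons. Its VC dimension is at most $4P(D+2)$ \cite[Theorem~8.4]{AB}. Second, for a class of VC dimension $d$ and $n$ i.i.d.\ samples, the largest difference between empirical and true probabilities has expectation at most $C\sqrt{d/n}$ \cite[Theorem~8.3.23]{Ver}.

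Given $A$, apply these facts to the sets
\[
\Big\{(x,b):\max_{j\in\mathcal J}|v_j^T(f(b)-x)|>2\tau+t\Big\},
\]
where $f$ ranges over all networks of depth $k$. Here $P,D\le CkN^2$, so the expected largest difference is at most $CkN^2/\sqrt n$. Adding $\delta$ for the failure of the event in (T) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:train}]
Let $\mathcal L_k$ be the infimum of the training loss at depth $k$. It is nonnegative and nonincreasing in $k$, and $\E\mathcal L_0=\E\|x^*\|_2^2$.

In (a), the final network is saturated and has depth at most $L\mathcal L_0/\gamma$, so Markov's inequality applies.

In (b), saturation can fail only if $\mathcal L_k-\mathcal L_{k+L}>\gamma/2$. Since $\sum_k(\mathcal L_k-\mathcal L_{k+L})\le L\mathcal L_0$, the probabilities of these events sum to at most $2k_0\delta$. Hence at most $2k_0$ of them exceed $\delta$.
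\end{proof}

\subsection{The main theorem}

If $h$ is not sparse, then $a_i^Th$ may have heavy tails. We deal with this by truncation, as in robust mean estimation \cite{Catoni}.

\begin{lemma}\label{lem:trunc}
Let $\ell\ge1$, $T=\rho\sqrt{\mu/\ell}$ and $\theta=K\rho\sqrt{\mu\ell}$. Consider at most $\mu$ i.i.d.\ triples $(\xi_i,U_i,\tilde U_i)$ with $|\xi_i|\le K$ and $\E U_i^2\le\rho^2$. Suppose that $|\tilde U_i|\le\min\{|U_i|,3T\}$, and that $\tilde U_i=U_i$ whenever $|U_i|\le T$. Then $\Xi=\sum_i(\xi_i\tilde U_i-\E\xi_iU_i)$ satisfies
\[
\|(|\Xi|-8\theta)_+\|_{L^2}\le16\,\theta e^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
We have $|\E\Xi|\le2\mu K\,\E[|U_1|\mathbf 1_{\{|U_1|>T\}}]\le2\mu K\rho^2/T=2\theta$. The centered summands are bounded by $6\theta/\ell$, and their variances sum to at most $\theta^2/\ell$. By Bernstein's inequality, $|\Xi-\E\Xi|\le(\sqrt{2u}+4u)\theta$ with probability at least $1-2e^{-u\ell}$. Hence $\Prob(|\Xi|>8u\theta)\le2e^{-u\ell}$ for $u\ge1$, and
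\[
\E(|\Xi|-8\theta)_+^2\le64\theta^2\int_0^\infty4w\,e^{-(1+w)\ell}\,dw\le256\,\theta^2e^{-\ell}.\qedhere
\]
\end{proof}

Circuits can approximate the clipping function. Let $\beta$ be the sign of any one measurement, so that $\beta=\pm1$ almost surely, and put
\[
Q_T(u)=\frac T{2N}\sum_{l=1}^N\big[\sgn(u-lT\beta/N)+\sgn(u+lT\beta/N)\big].
\]
This uses $2N$ further gates, and its value does not depend on $\beta$. Moreover, $|Q_T|\le T$ and $|Q_T-\psi_T|\le T/N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Theorem~\ref{thm:oracle} to cross-fitted estimators $y$. Note that
\[
\E\|v_j\|_2^2\le\E\, a_{1j}^2\|a_1\|_2^2\le K^2N .
\]
Partition $[m]$ into sets $I_1,\dots,I_q$ of size at most $\mu$. Let $g^d$ be the benchmark applied to $m-\mu$ rows outside $I_d$. Then $h^d=g^d-x^*$ is independent of $(a_i,\varepsilon_i)_{i\in I_d}$.

(a) Define
\begin{equation}\label{eq:cross}
y=\frac1m\sum_{d=1}^q\sum_{i\in I_d}\big[g^d+a_i(b_i-a_i^Tg^d)\big].
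\end{equation}
This is a circuit of size $qG$. Its remainder is $R^y_j=m^{-1/2}\sum_d\Xi_d$, where $\Xi_d=\sum_{i\in I_d}(h^d_j-a_{ij}a_i^Th^d)$. Given $h^d$, the summands of $\Xi_d$ are independent and centered, with variance at most $K^2\|h^d\|_2^2$. Therefore
\[
\E(R^y_j)^2\le\frac qm\sum_d\E\,\Xi_d^2\le qK^2\rho^2 .
\]
Now use Theorem~\ref{thm:oracle} with $\tau=0$ and $\mathcal J=\{j\}$.

(b) Take $T$ and $\theta$ as in Lemma~\ref{lem:trunc} with $\ell=2\log N$. The lower bound on $\rho$ gives $T^2\ge8\sigma^2\log N$ and $\theta\ge K\sigma$. In \eqref{eq:cross}, replace each residual by $Q_{2T}(b_i-a_i^Tg^d)$. The new circuit has size at most $qG+3N^2$, and now
\[
\Xi_d=\sum_{i\in I_d}\Big[h_j^d+a_{ij}\big(Q_{2T}(\varepsilon_i-a_i^Th^d)-\varepsilon_i\big)\Big].
\]
We modify this sum in three steps.
\begin{itemize}
\item Replace $Q_{2T}$ by $\psi_{2T}$. The change is at most $2K\mu T/N\le2\theta$.
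\item Replace $\varepsilon_i$ by $\varepsilon_i'=\psi_T(\varepsilon_i)$. The map $e\mapsto\psi_{2T}(e+u)-e$ is $1$-Lipschitz, and $\E\,\St_T(\varepsilon_i)^2\le\sigma^2e^{-T^2/(2\sigma^2)}\le\sigma^2N^{-4}$. So the change has $L^2$ norm at most $K\mu\sigma N^{-2}\le\theta/N$.
\item Replace $h^d$ by its projection $h$ onto the ball of radius $\rho$. By independence and isotropy, the change has $L^2$ norm at most $2K\mu\rho N^{-3/2}\le2\theta/N$.
\end{itemize}
Given $h$, Lemma~\ref{lem:trunc} applies to the resulting sum, with
\[
\xi_i=a_{ij},\qquad U_i=-a_i^Th,\qquad\tilde U_i=\psi_{2T}(\varepsilon'_i+U_i)-\varepsilon'_i .
\]
Altogether, $\|(|\Xi_d|-10\theta)_+\|_{L^2}\le19\theta/N$.

Put $\tau=20K\rho\sqrt{q\log N}$. Since $q\mu\le2m$, we have $10q\theta/\sqrt m\le\tau$. Summing over $d$ gives $\|(|R^y_j|-\tau)_+\|_{L^2}\le2\tau/N$. Theorem~\ref{thm:oracle} with $t=\tau$ and $\mathcal J=[N]$ finishes the proof.
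\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Given $A$, $x^*$ and the network, $Z_j\sim\mathcal N(0,\sigma^2\hat\Sigma_{jj})$. If $\hat\Sigma_{jj}\ge1/2$, its density is at most $1/\sigma$. Chebyshev's inequality gives $\Prob(\hat\Sigma_{jj}<1/2)\le4K^2/m$. Hence, for every $t>0$,
\[
\E|p_j-(1-\alpha)|\le\Prob(|R_j|>t)+4t/\sigma+4K^2/m .
\]
Apply Theorem~\ref{thm:main}(a) with $t^3=\sigma K^2(q\rho^2+N\gamma)$.
\end{proof}

\subsection{Sparse signals}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We take $\mu=\lceil m/2\rceil$, so that $q=2$. The benchmark consists of thresholding steps on fresh rows, as in the golfing scheme \cite{Gross}. A step has parameters $r\ge\sigma$ and $\ell\ge1$, and uses a set $I$ of $p$ new rows. It maps $g$ to
\[
g^+=z-Q_\lambda(z),\qquad z=g+\frac1p\sum_{i\in I}a_i\,Q_T(b_i-a_i^Tg),
\]
where $T=2r\sqrt{p/\ell}$ and $\lambda=18Kr\sqrt{\ell/p}$. It needs at most $4N^2$ gates besides $\beta$.

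Condition on $g$ and $x^*$, and suppose that $\|g-x^*\|_2\le r$. Apply Lemma~\ref{lem:trunc} with $(2r,p)$ in place of $(\rho,\mu)$, and with $\xi_i=a_{ij}$, $U_i=b_i-a_i^Tg$ and $\tilde U_i=\psi_T(U_i)$. Then $\theta=p\lambda/9$. Replacing $\psi_T$ by $Q_T$ changes $z_j$ by at most $KT/N\le\lambda/9$. Hence
\[
\E(|z_j-x_j^*|-\lambda)_+^2\le4\lambda^2e^{-\ell}.
\]
Since $g^+_j$ is within $\lambda/N$ of $\St_\lambda(z_j)$, we also have
\[
|g_j^+-x_j^*|\le\min\{|x_j^*|,2\lambda\}+(|z_j-x^*_j|-\lambda)_++\lambda/N .
\]
As $\lambda\ge\sigma/\sqrt m$, the definition of $\mathcal X(B,s)$ gives $\sum_j\min\{|x_j^*|,2\lambda\}^2\le4s\lambda^2$. Therefore
\begin{equation}\label{eq:step}
\E\big(\|g^+-x^*\|_2-3\sqrt s\lambda\big)_+^2\le4N\lambda^2e^{-\ell}.
\end{equation}

(a) Take one step from $g=0$, with $r=B\sigma$, $p=\lfloor m/2\rfloor$ and $\ell=\log(eN/s)$. By \eqref{eq:step},
\[
\E\|g^+-x^*\|_2^2\le Cs\lambda^2\le CK^2B^2\sigma^2s\log(eN/s)/m .
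\]
Since $N\gamma\le\sigma^2/m$, the claim follows from Theorem~\ref{thm:main}(a).

(b) Take $\ell=11\log N$. By \eqref{eq:step}, a step achieves an error of at most $4\sqrt s\lambda$ with probability at least $1-4N^{-10}$. For $p=\lceil144^2K^2s\ell\rceil$, this error is at most $r/2$.

Let $D=\lceil\log_2B\rceil$. Starting from $g=0$, perform $D$ such steps with $r=2^D\sigma,\dots,2\sigma$. They use at most $m/4$ rows. Perform a last step with $r=\sigma$ and $p=\lfloor m/4\rfloor$. With probability at least $1-4N^{-9}$, the result satisfies
\[
\|g-x^*\|_2\le\rho:=C_1K\sigma\sqrt{s\log N/m},
\]
where $C_1$ is a sufficiently large absolute constant.

Since $K^2\le m\le N$, each step changes each entry by at most $KT+\lambda\le3Nr$, whether it succeeds or not. The values of $r$ sum to at most $4N\sigma$, so $\|g-x^*\|_2\le13N^{5/2}\sigma$ always. Thus
\[
\E(\|g-x^*\|_2-\rho)_+^2\le676\,\sigma^2N^{-4}\le\rho^2N^{-3},
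\]
and in particular $\E\|g-x^*\|_2^2\le4\rho^2$. The assumption $s\ge\log N$ gives $\rho\ge4\sigma\log N/\sqrt\mu$. Finally, the benchmark has size $O(N^2\log N)$, and $N^2\gamma/\rho^2\le1/N$. Both claims follow from Theorem~\ref{thm:main}.
\end{proof}

The lower bound uses a finite-difference score, in the spirit of Bobrovsky and Zakai \cite{BoZa}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling, let $\sigma=1$. Put $p=s/(2N)$ and $\nu=r_*/\sqrt s$. Then
\[
s\nu^2\le1,\qquad m\nu^2\le\log(1/p),\qquad m\nu^4\le\log(1/p)/s\le1 .
\]
Let the entries of $x^*$ be independent, equal to $\pm\nu$ with probability $p/2$ each and to $0$ otherwise. We take $\pi$ to be this law conditioned on $|\supp x^*|\le s$. That event has probability at least $1/2$, so it suffices to prove the bound without the conditioning. Given $A$, training data are independent of $(x^*,\varepsilon)$ and merely randomize $y$.

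Fix $j$ and write $w_l=v_{jl}$. All sums below run over $l\ne j$. Define
\[
\Lambda_l=\frac p{1-p}\mathbf 1_{\{x_l^*=0\}}\,e^{-m\nu^2/2}\sinh(\nu A_l^T\varepsilon),\qquad
\Delta=\sum_lw_l(\Lambda_l-\sgn x_l^*).
\]
Let $H$ be a bounded function of $A$, $b$ and the entries of $x^*$ other than $x_l^*$. Shifting the noise by $\pm\nu A_l$ shows that
\[
\E[\sgn(x_l^*)H\mid A]=\E[\Lambda_lH\mid A].
\]
By \eqref{eq:F}, $H=\psi_{2t}(R^y_j+w_lx_l^*)$ is such a function. It equals $\psi_{2t}(R^y_j)$ whenever $\Lambda_l\ne0$. Hence
\[
\E[\Delta\,\psi_{2t}(R^y_j)]=\sum_l\E\Big[w_l\sgn(x_l^*)\big(\psi_{2t}(R^y_j+w_lx_l^*)-\psi_{2t}(R^y_j)\big)\Big].
\]
Each integrand on the right is nonnegative, because $\psi_{2t}$ is nondecreasing. If $x_l^*\ne0$ and $|R^y_j|\le t$, it is at least $|w_l|\min\{\nu|w_l|,t\}$. For $t\ge\nu$ we conclude that
\begin{equation}\label{eq:anti}
\nu\,\E\big[Y\mathbf 1_{\{|R^y_j|\le t\}}\big]\le2t\|\Delta\|_{L^2},\qquad Y=\sum_l\mathbf 1_{\{x_l^*\ne0\}}\min\{w_l^2,|w_l|\}.
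\end{equation}

We next bound $\|\Delta\|_{L^2}$. Gaussian integration gives, for $l\ne l'$,
\[
\E[\Lambda_l^2\mid A]=\frac{p^2}{1-p}\sinh(m\nu^2)\le p,\qquad
\E[\Lambda_l\Lambda_{l'}\mid A]=p^2\sinh(\nu^2A_l^TA_{l'}).
\]
The product $a_{il}a_{il'}$ is the product of the independent signs $a_{ij}a_{il}$ and $a_{ij}a_{il'}$. When $w_lw_{l'}$ is expanded by \eqref{eq:pair}, only the terms with equal row indices contribute to the following expectation:
\[
\E\big[w_lw_{l'}\sinh(\nu^2A_l^TA_{l'})\big]=\sinh(\nu^2)\cosh^{m-1}(\nu^2)\le\nu^2e^{m\nu^4/2}\le2\nu^2 .
\]
Thus $\E(\sum_lw_l\Lambda_l)^2\le Np+2N^2p^2\nu^2\le s$. Also $\E(\sum_lw_l\sgn x_l^*)^2\le Np\le s$. Therefore $\|\Delta\|_{L^2}\le2\sqrt s$.

The summands of $Y$ are pairwise independent and have second moment at most $p$. Their mean is at least $cp$, by \eqref{eq:pair} and the Paley--Zygmund inequality. Chebyshev's inequality gives $\Prob(Y<cs)\le C/s$, with a smaller $c$. Now \eqref{eq:anti} yields
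\[
\Prob(|R^y_j|\le t)\le\frac{Ct}{\nu\sqrt s}+\frac Cs\qquad\text{for }t\ge\nu .
\]
For $t<\nu$, use this bound at $t=\nu$.
\end{proof}

\section{Conclusion}

A small reconstruction error does not by itself justify the confidence intervals of the debiased LISTA, but sufficiently accurate minimization of the usual loss does. The resulting bound needs neither sparsity nor a split of the measurements, and for sparse signals at bounded signal-to-noise ratio it has the optimal order.

The guarantees have limits. They concern signals drawn from the training distribution. They are stated in terms of the error of a benchmark rather than the realized error of the network. The polynomial requirements on the depth and on the number of training samples are far above the sizes used in practice. We also do not show that gradient descent reaches a saturated network, or that the results extend to the coupled weights of LISTA-CP \cite{CLWY}. Both questions remain open.

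\end{document}
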